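\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ein}{Ein}

\begin{document}
\title{\bf A Sharp Pathwise Decay Criterion for SPDEs with Jumps, and
Stabilization of Heat Equations by Localized L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

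\begin{abstract}
We sharpen the Lyapunov criterion of Bao and Yuan for almost sure decay, with a
rate function $\rho$, of SPDEs with jumps. The new criterion is a series test
which allows infinite L\'evy measures, absorption at zero and arbitrarily slow
$\rho$. It gives the exact top decay order of heat equations with time-dependent,
spatially constant, positivity preserving noise, when the accumulated drift and
noise are $O(\ln\rho)$. It also identifies $\ln\rho/\ln\ln\ln\rho$ as the critical
size of downward jumps of the logarithm of the Lyapunov function, with the optimal
constant at that size. We further treat pointwise multiplicative noise confined to
a set $G$ of positive measure in a bounded connected domain. Order preserving noise
can stabilize $\Delta+\alpha$ exponentially if and only if $\alpha$ is below the
principal Dirichlet eigenvalue of the complement of $G$. In contrast, a suitable
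centered jump noise that reverses signs stabilizes it for every $\alpha$, at any
prescribed exponential rate.
\end{abstract}

\section{Introduction}

Stabilization of partial differential equations (PDEs) by It\^o noise has been
studied since the example of Kwieci\'nska \cite{k99}. Caraballo et al.\
\cite{clm01,cgr03} treat nonlinear equations and general decay rates, building on
the finite dimensional theory of Mao \cite{m94}; Elgrou et al.\ \cite{ers26} give
a recent account for linear equations. For L\'evy noise in finite dimension,
exponential stability and stabilization are obtained by Applebaum and Siakalli
\cite{as10}, by Chao et al.\ \cite{cwzz17} with regime switching, and by Zhang et
al.\ \cite{zls26} for stable noise. In infinite dimension, Bao and Yuan
\cite[Theorem 3.1]{by11} prove a Lyapunov criterion for almost sure decay with a
rate function $\rho$, and derive stabilization theorems from it.

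That criterion has three restrictions. The solution must never vanish. The rate
must satisfy $t=O(\ln\rho(t))$, which excludes polynomial and logarithmic decay.
The jumps must obey two uniform moment bounds, which together force the L\'evy
measure to be finite. (For scalar nonnegative jumps, \cite[Theorem 4.3]{by11}
replaces the last two restrictions by two-sided bounds on quadratic variations.)
We prove a criterion without these restrictions and show that it cannot be
improved. The old conclusion does not survive simply deleting them: it remains
true when the downward jumps of the logarithm of the Lyapunov function are
$o(\ln\rho/\ln\ln\ln\rho)$, and at that size a loss appears, which we compute
exactly. The tools have classical origins. Small powers of a nonnegative
martingale are governed by Hellinger processes \cite[Chapter IV]{js03}. Maximal
inequalities on geometric blocks are standard for iterated logarithm bounds; see,
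e.g., \cite{hrms21}. The series test and the critical size are modelled on results
for independent summands by Nagaev \cite{n72}, Martikainen and Petrov \cite{mp77}
and Prokhorov \cite{p59}.

The stabilizing jumps in \cite{by11} multiply the solution on the whole domain.
For action on a small subset, stabilization is known with nonlocal feedback built
from Fourier modes, applied through noise (Barbu \cite{b11}), impulses (Phung et
al.\ \cite{pwx17}) or the drift (Hern\'andez-Santamar\'ia et al.\ \cite{hlp26}).
Pointwise damping needs a thin uncontrolled region \cite{b13}, and for boundary
noise Fellner et al.\ \cite{fstt19} obtain a bounded range of stabilizing
intensities. We find the exact threshold for pointwise, order preserving noise on
a subset. We also show that, for the heat equation, jumps can cross this threshold
by an arbitrary amount, which pointwise Brownian noise cannot do. To our knowledge
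this effect has not been observed before.

Section 2 constructs the localized jump noise. Section 3 contains the main
criterion (Theorem \ref{main}), its explicit form (Theorem \ref{explicit}), and
its exactness for linear heat equations (Theorem \ref{exact}). Section 4 applies
the criterion to nonlinear equations and proves the threshold for order preserving
noise.

\section{An Example: Stabilization of Heat Equations by Localized L\'evy Noise}

Let $\OO\subset\RR^n$ be bounded, open and connected, with smooth boundary. Put
$H=L^2(\OO)$ and $V=H^1_0(\OO)$, and write $\|\cdot\|$ for the norm of $H$. Let
$\{e_i\}$ be an orthonormal basis of Dirichlet eigenfunctions,
$-\Delta e_i=\lambda_ie_i$ with $0<\lambda_1\le\lambda_2\le\cdots$, and let
$S(t)=e^{t\Delta}$. Fix a measurable set $G\subset\OO$ of positive measure.

\begin{lemma}\label{cub}
For every integer $\ell\ge1$ there is $q\in L^\infty(\OO)$, vanishing outside $G$,
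such that
\begin{equation}\label{q}
\int_\OO q\,e_ie_j=\delta_{ij},\qquad 1\le i,j\le\ell .
\end{equation}
If $G$ is open, one can take $q\in C_c^\infty(G)$.
\end{lemma}

\begin{proof}
Let $\chi=1_G$, or, for open $G$, any nonzero $\chi\ge0$ in $C_c^\infty(G)$. The
finite dimensional space $\mathcal P=\operatorname{span}\{e_ie_j:i,j\le\ell\}$
consists of bounded functions that are real analytic in $\OO$. Since $\OO$ is
connected, a nonzero element of $\mathcal P$ vanishes only on a null set. Hence
$(F,F')\mapsto\int\chi FF'$ is an inner product on $\mathcal P$, and there is
$F_0\in\mathcal P$ with $\int\chi F_0F=\int F$ for all $F\in\mathcal P$. Take
$q=\chi F_0$.
\end{proof}

Let $L$ be a compound Poisson process of rate $\nu>0$ whose jumps are $\pm1$ with
equal probability. Consider, with Dirichlet boundary conditions,
\begin{equation}\label{loc}
dX(t)=(\Delta X(t)+\alpha X(t))\,dt+q\,X(t^-)\,dL(t),\qquad X(0)=x_0\in H .
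\end{equation}
The solution follows the heat flow between jumps, and each jump multiplies it by
$1\pm q$. The noise is centered, so $\EE X(t)=e^{\alpha t}S(t)x_0$ is the
unperturbed solution.

\begin{theorem}\label{rapid}
Let $q$ be as in Lemma \ref{cub} and put $c_q=1+\|q\|_\infty$.

\noindent(i) Almost surely, for all $x_0\in H$,
\begin{equation}\label{rapidb}
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le
\alpha-\frac{\lambda_{\ell+1}}8+\frac\nu2\ln(2c_q^2).
\end{equation}
In particular, for any $\alpha$ and $G$, any prescribed exponential decay rate is
achieved by taking first $\ell$ large and then $\nu$ small.

\noindent(ii) Given $\ell,q,\nu$ and $\eps>0$, there is $\eta>0$ with the following
property. The bound \eqref{rapidb} increases by at most $\eps$ if $q$ is replaced
by $q'$ with $\|q'-q\|_\infty\le\eta$, and a term $F(X)$ is added to the drift,
where $F:H\to H$ is $\eta$-Lipschitz and $F(0)=0$.
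\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_\ell\}$
and let $M$ be multiplication by $1-q$. By \eqref{q}, $PMP=0$, so
$M=(I-P)M+PM(I-P)$. Since $\|S(s)(I-P)\|\le e^{-\lambda_{\ell+1}s}$,
\begin{equation}\label{sandwich}
\|S(s')MS(s)\|\le2c_q\,e^{-\lambda_{\ell+1}(s\wedge s')},\qquad s,s'\ge0 .
\end{equation}
Let $T_i$ be the jump times of $L$, with $T_0=0$, let $\tau_i=T_i-T_{i-1}$, and let
$\epsilon_i=\pm1$ be the jumps. For $Y(t)=e^{-\alpha t}X(t)$ we have
\[
Y(T_{2j})=(1+\epsilon_{2j}q)\,S(\tau_{2j})\,(1+\epsilon_{2j-1}q)\,
S(\tau_{2j-1})\,Y(T_{2j-2}).
\]
By \eqref{sandwich}, $\|Y(T_{2j})\|\le\pi_j\|Y(T_{2j-2})\|$, where
\[
\pi_j=2c_q^2\exp\big(-\lambda_{\ell+1}1_{\{\epsilon_{2j-1}=-1\}}
(\tau_{2j-1}\wedge\tau_{2j})\big).
\]
The $\pi_j$ are i.i.d., and $\EE\ln\pi_j=\ln(2c_q^2)-\lambda_{\ell+1}/(4\nu)$.
Moreover $T_{2j}/j\to2/\nu$ a.s., and $\|Y(t)\|\le c_q\|Y(T_{2j})\|$ on
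$[T_{2j},T_{2j+2})$. The strong law of large numbers gives (i).

For (ii), Duhamel's formula and Gronwall's lemma show that the perturbed evolution
of $Y$ over a jump-free time $s$, started at $x$, differs from $S(s)x$ by at most
$(e^{\eta s}-1)\|x\|$. Hence the estimate above holds with $\pi_j$ replaced by
\[
\pi_j^\eta=\pi_j+(c_q+\eta)^2e^{\eta(\tau_{2j-1}+\tau_{2j})}-c_q^2 .
\]
On $[T_{2j},T_{2j+2})$ the extra factor is at most
$(c_q+\eta)e^{\eta(t-T_{2j})}=e^{o(t)}$. Finally,
$\EE\ln\pi_j^\eta\downarrow\EE\ln\pi_j$ as $\eta\downarrow0$, by monotone
convergence.
\end{proof}

\begin{remark}
If $\OO\setminus G$ has positive measure, then \eqref{q} forces $q>1$ on a set of
positive measure, so some jumps reverse the sign of the solution there. Theorem
\ref{threshold} shows that, when $G$ misses a ball, arbitrary rates are impossible
without this.
\end{remark}

\section{A Sharp Criterion on Pathwise Decay with General Rate Functions}

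Now let $V\subset H\subset V^*$ be a general Gelfand triple, with pairing
$\langle\cdot,\cdot\rangle$ and $H$-norm $\|\cdot\|$. Let $W$ be a cylindrical
Wiener process on a separable Hilbert space $K$. Let $N$ be an independent Poisson
random measure on $\RR_+\times\YY$ with $\sigma$-finite characteristic measure
$\lambda$, and let $\tilde N$ be the compensated measure. As in \cite{by11}, we
consider
\begin{equation}\label{spde}
dX(t)=A(t,X(t))\,dt+g(t,X(t))\,dW(t)+\int_\YY h(t,X(t^-),y)\,\tilde N(dt,dy),
\end{equation}
with $X(0)=x_0\in H\setminus\{0\}$. The coefficients are defined for $x\in V$ and
take values in $V^*$, in the Hilbert--Schmidt operators $\LL_2(K,H)$, and in $H$,
respectively.

We assume that $X$ is a global solution, c\`adl\`ag in $H$ and with values in $V$
for almost all times. We also assume that \emph{zero is absorbing}: if $X(s)=0$ or
$X(s^-)=0$, then $X(t)=0$ for $t\ge s$. This is the case in the setting of
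\cite{by11}, where zero is an equilibrium and solutions are unique. We put
$\ln0=-\infty$. A rate function is a continuous, nondecreasing, unbounded function
$\rho:\RR_+\to(0,\infty)$, and we write
\[
R(t)=\ln\rho(t).
\]
For a continuous function $U:\RR_+\times H\to\RR_+$, at points where $U>0$ and the
expressions make sense, set
\begin{align*}
\LL U&=U_t+\langle A,U_x\rangle+\tfrac12\operatorname{trace}(U_{xx}gg^*)
+\int_\YY[U(t,x+h)-U-\langle U_x,h\rangle]\,\lambda(dy),\\
QU&=\|g^*U_x\|_K^2,\qquad \Lambda(t,x,y)=\frac{U(t,x+h(t,x,y))}{U(t,x)} .
\end{align*}

\begin{definition}
Put $Z(t)=U(t,X(t))$, $\zeta_n=\inf\{t:Z(t)\le1/n\}$ and $\zeta=\lim_n\zeta_n$. We
call $U$ \emph{admissible} if $Z(0)>0$ and It\^o's formula
\[
dZ=\LL U\,dt+\langle U_x,g\,dW\rangle+Z(t^-)\int_\YY(\Lambda-1)\,\tilde N(dt,dy)
\]
holds on each $[0,\zeta_n]$, the stochastic integrals being local martingales.
\end{definition}

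The smoothness assumptions on $U$ in \cite{by11} serve to provide this formula.
In the usual variational setting $\|x\|^2$ is admissible by \cite{gk82}, and then
so is $\|x\|^p$ for $0<p<2$.

For $u\ge0$ and $0<\delta\le1$ define
\[
J_\delta(u)=u-1-\frac{u^\delta-1}\delta,\qquad J_0(u)=u-1-\ln u .
\]
These functions are nonnegative and nonincreasing in $\delta$. Our basic quantity
is
\begin{equation}\label{Gamma}
\Gamma_\delta(t,x):=\frac{\LL(U^\delta)}{\delta U^\delta}
=\frac{\LL U}U-\frac{1-\delta}2\,\frac{QU}{U^2}
-\int_\YY J_\delta(\Lambda)\,\lambda(dy),
\end{equation}
which is nondecreasing in $\delta$.

\begin{lemma}\label{ville}
Let $U$ be admissible, $0<\delta\le1$ and $a>0$. Then
\[
\PP\Big\{\zeta=\infty,\ \ln\frac{Z(t)}{Z(0)}>
\int_0^t\Gamma_\delta(s,X(s))\,ds+\frac a\delta\ \text{ for some }t\ge0\Big\}
\le e^{-a}.
\]
\end{lemma}

\begin{proof}
We work on $[0,\zeta_n]$. There $Z=Z(0)\mathcal E(M)$, where $M=\int dZ/Z(s^-)$ has
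jumps $\Lambda-1\ge-1$ and $\mathcal E$ is the stochastic exponential. The product
formula for $\mathcal E$, which also covers a final jump to zero, gives
\[
\mathcal E(M)^\delta=\mathcal E\Big(\delta M-\frac{\delta(1-\delta)}2
\int\frac{QU}{U^2}\,ds-\delta\iint J_\delta(\Lambda)\,N(ds,dy)\Big).
\]
Since $\iint(\Lambda-1)\,d\tilde N$ is a local martingale,
$|\Lambda-1|\wedge|\Lambda-1|^2$ is a.s.\ $\lambda(dy)ds$-integrable on bounded
time intervals \cite[II.1.33]{js03}. We have
$J_\delta(\Lambda)\le C_\delta(|\Lambda-1|\wedge|\Lambda-1|^2)$, so the last
integral can be compensated. This yields
\[
\Big(\frac{Z(t)}{Z(0)}\Big)^\delta e^{-\delta\int_0^t\Gamma_\delta\,ds}
=\mathcal E\Big(\delta\int\frac{\langle U_x,g\,dW\rangle}U
+\iint(\Lambda^\delta-1)\,\tilde N(ds,dy)\Big)_t .
\]
The right side is a nonnegative local martingale starting at $1$, so it exceeds
$e^a$ with probability at most $e^{-a}$. Let $n\to\infty$.
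\end{proof}

\begin{definition}
For $k\ge1$ let $\TT_k=\{t:e^k\le R(t)<e^{k+1}\}$. For a function
$\Phi:\RR_+\times(0,1]\to\RR$ put
\begin{align*}
I(t,\kappa)&=\sup_{0<\delta\le1}\delta\,[\kappa R(t)-\Phi(t,\delta)],\\
\kappa(\Phi)&=\inf\Big\{\kappa\in\RR:\ \sum_k\,\sup_{t\in\TT_k}e^{-I(t,\kappa)}
<\infty\Big\},
\end{align*}
where the series is taken over all sufficiently large $k$.
\end{definition}

The following is our main result.

\begin{theorem}\label{main}
Let $U$ be admissible, $p>0$ and $m\in\RR$. Let $\Phi$ be deterministic, with
$\Phi(t,\delta)\ge-CR(t)$ for some $C$, all large $t$ and all $\delta$. Assume that

\noindent(i) $\|x\|^p\rho^m(t)\le U(t,x)$ for all $(t,x)$;

\noindent(ii) almost surely, $\int_0^t\Gamma_\delta(s,X(s))\,ds\le\Phi(t,\delta)$
for all $t<\zeta$ and $0<\delta\le1$.

\noindent Then
\[
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{\ln\rho(t)}\le\frac{\kappa(\Phi)-m}p
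\qquad\text{a.s.}
\]
\end{theorem}

The lower bound on $\Phi$ can always be arranged, because (ii) remains true for
$\Phi\vee(-CR)$.

\begin{proof}
If $\zeta<\infty$, then $Z(\zeta)=0$ or $Z(\zeta^-)=0$. By (i) and absorption, $X$
vanishes from then on, and the claim is trivial. We therefore work on
$\{\zeta=\infty\}$.

Fix $\kappa>\kappa(\Phi)$ and $\eps>0$, and put
$a_k=\inf_{t\in\TT_k}I(t,\kappa)-1$. Then $\sum_ke^{-a_k}<\infty$, and
$0<a_k<\infty$ for large $k$. Let $j_0=\lceil e(\kappa+C)/\eps\rceil$ and
\[
\delta_{k,j}=\frac{a_k}{j\eps e^k},\qquad1\le j\le j_0 .
\]
Apply Lemma \ref{ville} with $a=a_k$ to each $\delta_{k,j}\le1$. Since
$\sum_kj_0e^{-a_k}<\infty$, the Borel--Cantelli lemma shows that a.s., for all
large $k$, all such $j$ and all $t\ge0$,
\begin{equation}\label{grid}
\ln\frac{Z(t)}{Z(0)}\le\int_0^t\Gamma_{\delta_{k,j}}(s,X(s))\,ds+j\eps e^k .
\end{equation}

Let $k$ be large and $t\in\TT_k$. By the definition of $a_k$ there is
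$\delta\in(0,1]$ with
\[
\Phi(t,\delta)+a_k/\delta\le\kappa R(t).
\]
In particular $a_k/\delta\le(\kappa+C)e^{k+1}$. Hence
$j=\lceil a_k/(\delta\eps e^k)\rceil$ satisfies $j\le j_0$,
$\delta_{k,j}\le\delta$ and $j\eps e^k\le a_k/\delta+\eps R(t)$. By \eqref{grid},
the monotonicity of $\Gamma_\delta$ and (ii),
\[
\ln\frac{Z(t)}{Z(0)}\le\Phi(t,\delta)+\frac{a_k}\delta+\eps R(t)
\le(\kappa+\eps)R(t).
\]
Now use (i), and let $\eps\downarrow0$ and $\kappa\downarrow\kappa(\Phi)$ along
sequences.
\end{proof}

We next evaluate the test when drift, diffusion and jumps are bounded separately,
as they are in \cite{by11}.

\begin{lemma}\label{ratio}
For $b>0$ let $w_\delta(b)=J_\delta(e^{-b})/J_0(e^{-b})$. Then $w_\delta$ is
nonincreasing, and
\[
J_\delta(u)\ge w_\delta(b)\,J_0(u\vee e^{-b}),\qquad u\ge0 .
\]
If $b\to\infty$ and $\delta b\to z>0$, then $w_\delta(b)\to(1-e^{-z})/z$.
\end{lemma}

\begin{proof}
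With $v=1/u$, the quotient $J_\delta'(u)/J_0'(u)=(v^{1-\delta}-1)/(v-1)$ is a chord
slope of a concave function of $v$, so it is nondecreasing in $u$. The ratio
$J_\delta(u)/J_0(u)$ is the average of this quotient between $1$ and $u$ with
weight $|J_0'|$, so it is nondecreasing as well. This gives the monotonicity of
$w_\delta$ and the inequality for $u\ge e^{-b}$. For $u<e^{-b}$, use that
$J_\delta$ is nonincreasing on $[0,1]$. The limit follows from
\[
w_\delta(b)=\frac{(1-e^{-\delta b})/\delta-1+e^{-b}}{b-1+e^{-b}} .\qedhere
\]
\end{proof}

For $c>0$, $\theta\ge0$ and $R(t)\ge e^e$, put
\[
b_c(t)=\frac{c\,R(t)}{\ln\ln R(t)},\qquad
\Ein(z)=\int_0^z\frac{1-e^{-r}}r\,dr,\qquad
\theta^{[c]}=\sup_{z>0}\frac{\theta\Ein(z)-c}z .
\]
The function $b_c$ is nondecreasing and unbounded. The function $\Ein$ is
unbounded, and $\Ein(z)/z$ decreases from $1$ to $0$. Consequently
$\theta^{[c]}\to\theta$ as $c\downarrow0$, $\theta^{[c]}\to0$ as $c\to\infty$, and
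$0<\theta^{[c]}<\theta$ when $\theta>0$.

\begin{theorem}\label{explicit}
Let $U$ be admissible and satisfy (i) of Theorem \ref{main}. Let
$\varphi_1$ and $\varphi_2,\varphi_3\ge0$ be locally integrable, and let $c>0$,
$\theta_1\in\RR$ and $\theta_2,\theta_3\ge0$. Assume that, for $x\in V$ with
$U(t,x)>0$,

\noindent(a) $\LL U(t,x)\le\varphi_1(t)U(t,x)$ and $QU(t,x)\ge\varphi_2(t)U^2(t,x)$;

\noindent(b) $\int_\YY J_0\big(\Lambda(t,x,y)\vee e^{-b_c(t)}\big)\lambda(dy)
\ge\varphi_3(t)$ for all $t$ beyond some $t_0$;

\noindent(c) $\displaystyle\limsup_{t\to\infty}\frac1{R(t)}\int_0^t\varphi_1\,ds
\le\theta_1$, and $\displaystyle\liminf_{t\to\infty}\frac1{R(t)}\int_0^t\varphi_i\,ds
\ge\theta_i$ for $i=2,3$.

\noindent Then
\begin{equation}\label{expb}
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{\ln\rho(t)}\le
-\frac{m+\theta_3^{[c]}+\theta_2/2-\theta_1}p\qquad\text{a.s.}
\end{equation}
\end{theorem}

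\begin{proof}
We may assume $R(t_0)\ge e^e$. Write $b=b_c$. By \eqref{Gamma} and Lemma
\ref{ratio}, Theorem \ref{main} applies with $\Phi=\Phi_0\vee(-CR)$, where
$C=|\theta_1|+\theta_2+\theta_3$ and
\[
\Phi_0(t,\delta)=\int_0^t\Big(\varphi_1-\frac{1-\delta}2\varphi_2\Big)ds
-\int_{t_0}^{t\vee t_0}w_\delta(b(s))\varphi_3(s)\,ds .
\]

Fix $z>0$ and put $\delta_t=z/b(t)$, which tends to $0$. Fix also an integer $n$.
For large $t$ choose $t_0=s_0<s_1<\dots<s_n=t$ with $R(s_i)=iR(t)/n$ for $i\ge1$.
Put $w_i=w_{\delta_t}(b(s_i))$, $w_{n+1}=0$ and $F(s)=\int_{t_0}^s\varphi_3$.
Monotonicity and summation by parts give
\[
\int_{t_0}^tw_{\delta_t}(b(s))\varphi_3(s)\,ds
\ge\sum_{i=1}^nw_i\,[F(s_i)-F(s_{i-1})]=\sum_{i=1}^n(w_i-w_{i+1})F(s_i),
\]
and the coefficients $w_i-w_{i+1}$ are nonnegative. As $t\to\infty$ we have
$\delta_tb(s_i)\to zi/n$ and $\liminf F(s_i)/R(t)\ge\theta_3i/n$. By Lemma
\ref{ratio},
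\[
\liminf_{t\to\infty}\frac1{R(t)}\int_{t_0}^tw_{\delta_t}(b(s))\varphi_3(s)\,ds
\ge\frac{\theta_3}n\sum_{i=1}^n\frac{1-e^{-zi/n}}{zi/n}.
\]
The right side tends to $\theta_3\Ein(z)/z$ as $n\to\infty$. Therefore
\[
\limsup_{t\to\infty}\frac{\Phi(t,\delta_t)}{R(t)}\le
\kappa_z:=\theta_1-\frac{\theta_2}2-\theta_3\frac{\Ein(z)}z .
\]

Let $\kappa>\kappa_z+c/z$. Since $\delta_tR(t)=(z/c)\ln\ln R(t)$, there is $\eta>0$
such that $I(t,\kappa)\ge(1+\eta)\ln k$ for $t\in\TT_k$ and large $k$. The series
then converges, so $\kappa(\Phi)\le\kappa_z+c/z$. Minimizing over $z$ gives
\eqref{expb}.
\end{proof}

\begin{corollary}\label{cor}
In Theorem \ref{explicit}, replace (b) by
$\int_\YY J_0(\Lambda)\,\lambda(dy)\ge\varphi_3(t)$. Suppose that for each $c>0$
there is a function $r_c\ge0$ such that, for large $t$,
\begin{equation}\label{tail}
\int_\YY\big(-\ln\Lambda(t,x,y)-b_c(t)\big)^+\lambda(dy)\le r_c(t),
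\qquad\int_0^tr_c(s)\,ds=o(R(t)).
\end{equation}
Then \eqref{expb} holds with $\theta_3$ in place of $\theta_3^{[c]}$. Condition
\eqref{tail} holds in each of the following cases:

\noindent(1) $(\ln\Lambda)^-=o(R(t)/\ln\ln R(t))$ uniformly in $(x,y)$, for
instance if $\inf\Lambda>0$;

\noindent(2) $\int_\YY((\ln\Lambda)^-)^2\lambda(dy)\le v(t)$ and
$\int_0^tv(s)\,ds=O(R(t))$.
\end{corollary}

\begin{proof}
We have $J_0(u)\le J_0(u\vee e^{-b})+(-\ln u-b)^+$. So for every $c>0$, condition
(b) holds with $(\varphi_3-r_c)^+$, and (c) holds with the same $\theta_3$. Let
$c\downarrow0$. In case (1) take $r_c=0$. In case (2) use $(s-b)^+\le s^2/(4b)$ and
take $r_c=v/(4b_c)$ for large $t$. Its integral is $o(R)$ because $b_c\to\infty$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{by11} is contained in case (2), with $v$ constant and
$t=O(R(t))$; its constants $(\theta,\gamma,\tau)$ are our
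$(\theta_1,\theta_2,\theta_3)$. That theorem assumes that $X$ never vanishes and
that both $\int(\ln\Lambda)^2d\lambda$ and $\int\Lambda\,d\lambda$ are bounded.
Since $u+(\ln u)^2\ge1/2$, these bounds force $\lambda(\YY)<\infty$. Corollary
\ref{cor} needs no extra condition on upward jumps.
\end{remark}

We turn to optimality. In the setting of Section 2, with $W$ real valued, consider
\begin{equation}\label{lin}
dX=(\Delta X+\alpha(t)X)\,dt+\beta(t)X\,dW+\int_\YY\gamma(t,y)X(t^-)\,\tilde N(dt,dy),
\end{equation}
where $\alpha,\beta,\gamma$ are deterministic real measurable functions, $\alpha$
is locally integrable and $\gamma>-1$. For $0\le\delta\le1$ put
\[
D(t)=\int_0^t(\alpha(s)-\lambda_1)\,ds,\qquad
\Theta_\delta(t)=\int_0^t\Big[\frac{1-\delta}2\beta^2(s)
+\int_\YY J_\delta(1+\gamma(s,y))\lambda(dy)\Big]ds .
\]
If $\Theta_0$ is finite, the solution is
$X(t)=\exp\big(\xi(t)+\int_0^t\alpha\,ds\big)S(t)x_0$, where
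\[
\xi(t)=\int_0^t\beta\,dW+\int_0^t\!\!\int_\YY\ln(1+\gamma)\,\tilde N(ds,dy)
-\Theta_0(t).
\]
The stochastic integrals are martingales with independent increments, because
$|\ln u|\wedge|\ln u|^2$ is bounded by a multiple of $J_0(u)$. The function
$U=\|x\|$ is admissible, and (ii) of Theorem \ref{main} holds with
$\Phi(t,\delta)=D(t)-\Theta_\delta(t)$.

\begin{theorem}\label{exact}
Let $\rho$ be any rate function. Assume that $|D(t)|+\Theta_0(t)\le CR(t)$ for some
$C>0$ and all large $t$, and that $\langle x_0,e_1\rangle\ne0$. Then the solution
of \eqref{lin} satisfies
\[
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{\ln\rho(t)}=\kappa(\Phi)\quad\text{a.s.},
\qquad\text{where }\Phi(t,\delta)=D(t)-\Theta_\delta(t).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{main}. For the lower bound, note that
$\ln\|X(t)\|=D(t)+\xi(t)+O(1)$. Fix $\kappa$ and $\eps>0$ with
$\kappa+\eps<\kappa(\Phi)$, and put $u(t)=\kappa R(t)-D(t)$.

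\emph{Step 1.} We show that, for some $C'$ and all large $t$,
\begin{equation}\label{reverse}
e^{-I(t,\kappa+\eps)}\le C'\,\PP\{\xi(t)\ge u(t)-\eps R(t)\}+e^{-\eps R(t)/2}.
\end{equation}
Fix $t$ and omit it from the notation. By the L\'evy--Khintchine formula,
\[
\Psi(\delta):=\ln\EE e^{\delta\xi}=-\delta\Theta_\delta,\qquad0\le\delta\le1 .
\]
Thus $\Psi$ is convex, $\Psi(0)=\Psi(1)=0$, $\Psi(\delta)\ge-\delta CR$, and
\[
I(t,\kappa+\eps)=\sup_{0<\delta\le1}[\delta(u+\eps R)-\Psi(\delta)]\ge0 .
\]

For $0<\delta\le1/2$ and $r\in\RR$ we have
$r^2e^{\delta r}\le(2/\delta)(e^r-1-r)$. For $r\ge0$ this follows from
$r^2e^{r/2}\le3(e^r-1-r)$, which is seen by comparing power series. For $r=-v<0$ it
follows from $e^{-v}-1+v\ge v^2/(2+v)$ and $(2+v)e^{-\delta v}\le2+1/\delta$. Hence
\begin{equation}\label{var}
\Psi''(\delta)=\int_0^t\Big[\beta^2+\int_\YY(1+\gamma)^\delta\ln^2(1+\gamma)\,
\lambda(dy)\Big]ds\le\frac{2CR}\delta,\qquad0<\delta\le\tfrac12 .
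\end{equation}

If $\Psi'(1/2)\le u$, then $\Psi(1/2)\le u/2$ by convexity. In that case
$I(t,\kappa+\eps)\ge\eps R/2$, and \eqref{reverse} holds.

Otherwise, put $M=4C/\eps^2$ and let $\delta$ be the smallest number in
$[M/R,1/2]$ with $\Psi'(\delta)\ge u$. Under the tilted probability
$e^{\delta\xi-\Psi(\delta)}\PP$, the variable $\xi$ has mean $\Psi'(\delta)$ and,
by \eqref{var}, variance at most $\eps^2R^2/2$. By Chebyshev's inequality, the
event $|\xi-\Psi'(\delta)|\le\eps R$ has tilted probability at least $1/2$.
Therefore
\[
\PP\{\xi\ge u-\eps R\}\ge\tfrac12\exp\big(\Psi(\delta)-\delta\Psi'(\delta)
-\delta\eps R\big).
\]
If $\Psi'(\delta)=u$, the exponent is at least $-I(t,\kappa+\eps)$. If not, then
$\delta=M/R$. Convexity gives $\Psi'(\delta)\le-\Psi(\delta)/(1-\delta)\le CR$, so
the exponent is at least $-(2C+\eps)M$. Since $I\ge0$, \eqref{reverse} follows in
both cases.

\emph{Step 2.} The series defining $\kappa(\Phi)$ diverges at $\kappa+\eps$. By
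\eqref{reverse}, there are $t_k\in\TT_k$ such that, with $R_k=R(t_k)$ and
$u_k=u(t_k)$,
\begin{equation}\label{div}
\sum_k\PP\{\xi(t_k)\ge u_k-\eps R_k\}=\infty .
\end{equation}
For an integer $d\ge1$ define
\[
A_k=\{\xi(t_k)-\xi(t_{k-d})\ge u_k-2\eps R_k\},\qquad
B_k=\{\xi(t_{k-d})\ge-\eps R_k\}.
\]
Since $\EE\xi=-\Theta_0$ and $\EE\xi^+\le\EE e^\xi=1$, we have
$\EE\xi(t_{k-d})^-\le Ce^{1-d}R_k+1$ for large $k$. By Markov's inequality we can
fix $d$ so that $\PP(B_k)\ge1/2$ for all large $k$. Also
$\PP\{\xi(t_{k-d})>\eps R_k\}\le e^{-\eps R_k}$, which is summable. So \eqref{div}
implies $\sum\PP(A_k)=\infty$ along some residue class modulo $d$. From now on $k$
runs through this class.

The events $A_k$ are independent, and $B_k$ is independent of the family
$A_k,A_{k+d},\dots$. Decomposing according to the last $k\in[n,n']$ for which $A_k$
occurs, we get, for large $n$,
\[
\PP\Big(\bigcup_{n\le k\le n'}(A_k\cap B_k)\Big)\ge
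\frac12\,\PP\Big(\bigcup_{n\le k\le n'}A_k\Big)\longrightarrow\frac12
\qquad(n'\to\infty).
\]
Thus $A_k\cap B_k$ occurs infinitely often with probability at least $1/2$. On
that event $\limsup(D+\xi)/R\ge\kappa-3\eps$. Since $R\to\infty$ and $\xi$ has
independent increments, this upper limit is a.s.\ constant by Kolmogorov's
zero-one law. Let $\eps\downarrow0$ and $\kappa\uparrow\kappa(\Phi)$.
\end{proof}

\begin{example}\label{sharp}
The constant $\theta_3^{[c]}$ is optimal. Let $\rho$ be any $C^1$ rate function,
and let $\theta_1\in\RR$, $\theta_2\ge0$ and $\theta_3,c>0$. Write $b=b_c$ and fix
$t_0$ with $R(t_0)\ge e^e$. In \eqref{lin} take $x_0=e_1$ and $\YY=\RR_+$ with
Lebesgue measure. Let $\alpha=\lambda_1$ and $\beta=\gamma=0$ before $t_0$, and
afterwards
\[
\alpha=\lambda_1+\theta_1R',\qquad\beta^2=\theta_2R',\qquad
\gamma(t,y)=(e^{-b(t)}-1)\,1_{\{y\le\theta_3R'(t)/b(t)\}} .
\]
Since $J_0(e^{-b})/b\to1$, Theorem \ref{explicit} applies with $U=\|x\|$, $p=1$,
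$m=0$ and the given constants. Theorem \ref{exact} applies too.

Put $\kappa=\theta_1-\theta_2/2-\theta_3^{[c]}$, and for $\delta\in(0,1]$ let
$z=\delta b(t)$. We use three facts: $\delta J_\delta(e^{-b})\le1-e^{-\delta b}$;
the quotient $(1-e^{-\delta b})/b$ decreases in $b$; and
$b(s)\ge b(t)R(s)/R(t)$ for $t_0\le s\le t$. They give, uniformly in $\delta$,
\begin{align*}
\delta[\kappa R(t)-\Phi(t,\delta)]
&\le O(1)-\delta\theta_3^{[c]}R(t)
+\theta_3\int_{t_0}^t\frac{1-e^{-\delta b(s)}}{b(s)}\,dR(s)\\
&\le O(1)+\frac{R(t)}{b(t)}\big[\theta_3\Ein(z)-\theta_3^{[c]}z\big]
\le O(1)+\ln\ln R(t).
\end{align*}
The series at $\kappa$ therefore dominates a multiple of $\sum1/(k+1)$, so
$\kappa(\Phi)\ge\kappa$. By Theorem \ref{exact}, equality holds in \eqref{expb}.
\end{example}

\begin{remark}
In Example \ref{sharp}, neither of the two customary methods gives the true
contribution $\theta_3^{[c]}$ of the jumps. The drift of $\ln U$ predicts
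$\theta_3$, which is too large. Thus the conclusion of \cite[Theorem 3.1]{by11}
fails without a condition on downward jumps, even for $\rho(t)=e^t$, and the $o$ in
Corollary \ref{cor}(1) cannot be replaced by $O$. A fixed power $U^\delta$ gives
the contribution $0$, because the jump part of $\Theta_\delta$ is at most
$(\theta_3/\delta)\int dR/b=o(R)$.
\end{remark}

\section{Stabilization of PDEs by L\'evy Noise}

We first perturb the evolution equation $dX=A(t,X)\,dt$ as in \cite{by11}:
\begin{equation}\label{scalar}
dX(t)=A(t,X(t))\,dt+g(t,X(t))\,dW(t)+\int_\YY\gamma(t,y)X(t^-)\,\tilde N(dt,dy),
\end{equation}
where $\gamma$ is deterministic and real valued. We keep the standing assumptions
of Section 3, and suppose that It\^o's formula holds for $\|X\|^2$.

\begin{theorem}\label{stab}
Let $\rho$ be any rate function and let $\inf\gamma>-1$. Assume that there are
locally integrable functions $\phi_1$ and $\phi_2\ge0$, and constants
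$\theta_1\in\RR$ and $\theta_2,\theta_3\ge0$, such that for $x\in V$

\noindent(I) $2\langle A(t,x),x\rangle+\|g(t,x)\|_{\LL_2}^2\le\phi_1(t)\|x\|^2$;

\noindent(II) $\|g^*(t,x)x\|_K^2\ge\phi_2(t)\|x\|^4$;

\noindent(III) the functions $\phi_1$, $\phi_2$ and
$\phi_3=\int_\YY[\gamma-\ln(1+\gamma)]\lambda(dy)$ satisfy (c) of Theorem
\ref{explicit}.

\noindent Then
\[
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{\ln\rho(t)}\le
\frac{\theta_1}2-\theta_2-\theta_3\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
For $U=\|x\|$ we have $\Lambda=1+\gamma$, the jump term in $\LL U$ vanishes, and
\[
\frac{QU}{U^2}=\frac{\|g^*x\|_K^2}{\|x\|^4}\ge\phi_2,\qquad
\frac{\LL U}U=\frac{2\langle A,x\rangle+\|g\|_{\LL_2}^2}{2\|x\|^2}
-\frac{QU}{2U^2}\le\frac{\phi_1-\phi_2}2 .
\]
Apply Corollary \ref{cor}(1) with $p=1$, $m=0$ and the constants
$(\theta_1-\theta_2)/2$, $\theta_2$, $\theta_3$.
\end{proof}

\begin{remark}
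Theorem 4.1 of \cite{by11} reaches this conclusion under the further assumptions
$\gamma\ge0$, $\sup_t\int\gamma^2d\lambda<\infty$, $t=O(\ln\rho(t))$ and
$X(t)\ne0$.
\end{remark}

We now return to the domain $\OO$ and the set $G$ of Section 2. Consider
\begin{equation}\label{rd}
dX=(\Delta X+f(t,X))\,dt+\sum_k\beta_k(t)X\,dW_k
+\int_\YY\gamma(t,y)X(t^-)\,\tilde N(dt,dy).
\end{equation}
Here the $W_k$ are independent Brownian motions, and $f$ acts pointwise and
satisfies $rf(t,r)\le\alpha r^2$ for $r\in\RR$. The coefficients $\beta_k(t)$ and
$\gamma(t,y)$ are now deterministic functions on $\OO$, jointly measurable in all
variables. We say that the noise is \emph{order preserving and supported in $G$} if
these functions vanish outside $G$, if $\gamma\ge-1$, and if
$\sum_k\beta_k^2+\int_\YY\gamma^2\,d\lambda$ is bounded on $[0,T]\times\OO$ for
each $T$.

We consider global solutions, c\`adl\`ag in $H$, with
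$X\in L^2_{\rm loc}(\RR_+;V)$ and $f(\cdot,X)\in L^2_{\rm loc}(\RR_+;H)$ a.s. For
the linear equation, $f(t,r)=\alpha r$, there is exactly one such solution
\cite[Theorem 3.1]{dg14}.

\begin{lemma}\label{comp}
For such a noise, let $\bar X$ solve the linear equation with $\bar X(0)=|X(0)|$.
Then a.s.\ $|X(t)|\le\bar X(t)$ for all $t$.
\end{lemma}

\begin{proof}
We use the It\^o formula of Dareiotis and Gy\"ongy \cite[Theorem 2.1]{dg14}.
Suppose that $dw=v\,dt+\sum_kg_k\,dW_k+\int h\,d\tilde N$, where $w$, $v$, $(g_k)$
and $h$ are a.s.\ locally square integrable in time with values in $V$, $V^*$,
$\ell^2(H)$ and $L^2(\lambda;H)$. Then $\|w^+\|^2$ is a local martingale plus the
time integral of
\[
2\langle v,w^+\rangle+\sum_k\|1_{\{w>0\}}g_k\|^2
+\int_\YY\big[\|(w+h)^+\|^2-\|w^+\|^2-2\langle h,w^+\rangle\big]\lambda(dy).
\]

Let $w(0)\le0$, $g_k=\beta_kw$, $h=\gamma w$ and $v=\Delta w+F$, where
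$F\le\alpha w$ on $\{w>0\}$. Since $\gamma\ge-1$, we have
$(w+h)^+=(1+\gamma)w^+$. So the displayed expression is at most $C_T\|w^+\|^2$ on
$[0,T]$. Then $e^{-C_Tt}\|w^+\|^2$ is a nonnegative local supermartingale starting
at $0$, and hence $w\le0$.

Apply this first to $w=-\bar X$, which gives $\bar X\ge0$. Then apply it to
$w=\pm X-\bar X$. On $\{w>0\}$ we have $\pm X>0$, so
$F=\pm f(t,X)-\alpha\bar X\le\alpha w$, as required.
\end{proof}

Define the principal Dirichlet eigenvalue of the complement of $G$ by
\[
\lambda_G=\inf\{\|\nabla v\|^2:\ v\in V,\ \|v\|=1,\ v=0\text{ a.e.\ on }G\}
\in(0,\infty].
\]
It is finite if $G$ misses some ball in $\OO$.

\begin{theorem}\label{threshold}
(i) Let $\lambda_G<\infty$, $f(t,r)=\alpha r$ and $x_0>0$ a.e. There is $c_0>0$
such that, for every order preserving noise supported in $G$, almost surely
\[
\|X(t)\|\ge c_0\,e^{(\alpha-\lambda_G)t},\qquad t\ge0 .
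\]

\noindent(ii) Let $L$ be a nonzero, centered, square integrable real L\'evy process
without negative jumps, and let the noise in \eqref{rd} be
$\sigma1_GX(t^-)\,dL(t)$. For every $\kappa>\alpha-\lambda_G$ there is $\sigma_0$
such that, for all $\sigma\ge\sigma_0$ and all $f$ with $rf(t,r)\le\alpha r^2$,
every solution satisfies
\[
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le\kappa\qquad\text{a.s.}
\]

In particular, $\partial_tX=\Delta X+\alpha X$ can be made almost surely
exponentially stable by order preserving noise supported in $G$ if and only if
$\alpha<\lambda_G$.
\end{theorem}

\begin{proof}
(i) By compactness of $V\subset H$, the infimum $\lambda_G$ is attained at some
$\phi$, and we may take $\phi\ge0$. Then
$\langle\nabla\phi,\nabla v\rangle=\lambda_G\langle\phi,v\rangle$ for every
$v\in V$ vanishing on $G$. Given any $v\ge0$ in $V$, test this identity with
$v\wedge j\phi$ and drop a nonnegative term. This gives
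\[
\int_{\{v<j\phi\}}\nabla\phi\cdot\nabla v\le\lambda_G\langle\phi,v\rangle .
\]
Since $\nabla\phi=0$ a.e.\ on $\{\phi=0\}$, letting $j\to\infty$ gives
$\langle\nabla\phi,\nabla v\rangle\le\lambda_G\langle\phi,v\rangle$.

By Lemma \ref{comp}, $X\ge0$. The noise terms vanish when paired with $\phi$. So
$\langle X,\phi\rangle$ is absolutely continuous, and
$\frac d{dt}\langle X,\phi\rangle\ge(\alpha-\lambda_G)\langle X,\phi\rangle$. The
claim follows with $c_0=\langle x_0,\phi\rangle$.

(ii) By Lemma \ref{comp}, it suffices to treat nonnegative solutions of the linear
equation. Write $L(t)=\beta W(t)+\int_0^t\int_0^\infty y\,\tilde N(ds,dy)$, and fix
$\kappa'$ with $\alpha-\lambda_G<\kappa'<\kappa$.

For $B>0$ let $\mu_B$ be the lowest Dirichlet eigenvalue of $-\Delta+B1_G$, with
eigenfunction $\phi_B>0$ normalized by $\|\phi_B\|=1$. Then
$\lim_{B\to\infty}\mu_B\ge\lambda_G$. Indeed, if this increasing limit is finite,
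then $\phi_B$ is bounded in $V$ and $\|1_G\phi_B\|\to0$, so any weak limit point is
a competitor in the definition of $\lambda_G$. Fix $B$ with
$\alpha-\mu_B<\kappa'$ and write $\phi=\phi_B$.

For nonzero $x\ge0$ put
\[
U_1(x)=\langle x,\phi\rangle,\qquad U_2(x)=\|x\|^2,\qquad
s=\frac{\langle1_Gx,\phi\rangle}{\langle x,\phi\rangle}\in[0,1].
\]
For $U_1$ we have $\LL U_1/U_1=\alpha-\mu_B+Bs$, $QU_1/U_1^2=\beta^2\sigma^2s^2$
and $\Lambda=1+\sigma sy$. Thus \eqref{Gamma} gives
\[
\Gamma_{1/2}=\alpha-\mu_B+Bs-\psi(\sigma s),\qquad
\psi(r)=\frac{\beta^2r^2}4+\int_0^\infty(\sqrt{1+ry}-1)^2\lambda(dy).
\]
The function $\psi\ge0$ increases to infinity. Put $s_0=(\kappa'-\alpha+\mu_B)/B$
and choose $\sigma_0$ with $\psi(\sigma_0s_0)\ge B$. For $\sigma\ge\sigma_0$, the
two cases $s\le s_0$ and $s>s_0$ both give $\Gamma_{1/2}\le\kappa'$. That is,
\begin{equation}\label{U1}
\LL(U_1^{1/2})\le\frac{\kappa'}2U_1^{1/2}.
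\end{equation}

It remains to pass from $U_1$ to the norm. For every $\eps>0$ there is $C_\eps$
with
\[
\|x\|^2\le\eps\|\nabla x\|^2+C_\eps U_1(x)^2\qquad\text{for all }x\ge0\text{ in }V.
\]
Otherwise compactness would produce $x\ge0$ with $\|x\|=1$ and
$\langle x,\phi\rangle=0$, which is impossible. Hence, for some $C_\sigma,C'>0$,
\[
\LL U_2\le-2\|\nabla x\|^2+C_\sigma\|x\|^2\le2\kappa'U_2+C'U_1^2 .
\]
Using $\Gamma_{1/4}\le\Gamma_1$ for $U_2$, and $U_1\le U_2^{1/2}$, we obtain
\begin{equation}\label{U2}
\LL(U_2^{1/4})\le\frac14U_2^{-3/4}\LL U_2
\le\frac{\kappa'}2U_2^{1/4}+\frac{C'}4U_1^{1/2}.
\end{equation}

Put $U=U_2^{1/4}+MU_1^{1/2}$ with $M=C'/(2(\kappa-\kappa'))$. By \eqref{U1} and
\eqref{U2}, $\LL U\le(\kappa/2)U$ at every nonzero $x\ge0$ in $V$. The function $U$
is admissible along nonnegative solutions: $U_1(X)$ and $U_2(X)$ obey It\^o's
formula, and they and their left limits are positive before $\zeta$. Apply Theorem
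\ref{main} with $\rho(t)=e^t$, $p=1/2$, $m=0$ and $\Phi(t,\delta)=\kappa t/2$. Since
$\kappa(\Phi)=\kappa/2$, the claim follows.
\end{proof}

\begin{example}
Let $\OO=(0,\pi)$ and $G=(0,a)$ with $0<a<\pi$, so that
$\lambda_G=\pi^2/(\pi-a)^2$. If $\alpha<\lambda_G$, the noise $\sigma1_GX\,dW$
stabilizes $\partial_tX=\Delta X+\alpha X$ for all large $\sigma$. If
$\alpha\ge\lambda_G$, no order preserving noise supported in $G$ does so. However,
for any $\alpha$, take $\ell$ with $(\ell+1)^2>8\alpha$. By Theorem \ref{rapid},
the centered noise $qX(t^-)\,dL$, with $q\in C_c^\infty(0,a)$ from Lemma \ref{cub},
stabilizes the equation for every sufficiently small jump rate $\nu>0$.
\end{example}

\end{document}
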